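\documentclass[conference]{IEEEtran}

\usepackage{amsthm}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}

\newcommand{\real}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of Sparse Signal Recovery by Medians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wong and Cheng showed that a sparse vector $z \in \real^n$ can be recovered from $\Theta(\log n)$ batches of noisy Gaussian measurements by taking medians and applying a threshold. We give a short proof of their theorem. It computes no moments of the coordinate estimates, uses no Chernoff bound, and needs no separate probabilistic argument to classify the coordinates. It also lowers the constant in the number of batches from 1080 to 4, and the required ratio of the smallest nonzero magnitude to the noise level from 15 to 4. Their other two theorems follow in the same way.
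\end{abstract}

\section{Introduction}

Let $z \in \real^n$ be a signal in which only $s \ll n$ coordinates are nonzero. \emph{Compressed sensing}~\cite{CRT,Don} aims to reconstruct $z$ from a short vector $b = Az + w$, where $A \in \real^{k \times n}$ is known and $w$ is noise. The usual decoders solve a convex program or a sequence of least squares problems.

Wong and Cheng~\cite{WC} analyzed a decoder that does neither. It receives $\Theta(\log n)$ independent pairs $(A,b)$ with Gaussian $A$, takes the coordinatewise median of the vectors $A^\top b$, and erases the coordinates below a threshold estimated from the data.

Their main theorem~\cite[Theorem~5]{WC} concerns $k = \Omega(s\log n)$, Gaussian noise of variance $\sigma_w^2$, and signals whose nonzero magnitudes lie between $15\sigma_w$ and a constant. Each median is taken over $r_0 = 1080\ln n$ values, so decoding takes $O(kn\log n)$ time. The theorem says that for large $n$, with probability $1-O(1/n)$, the output vanishes outside the support of $z$ and has error below $2\sigma_w$ at every coordinate of the support.

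\subsection{Our results}

We give a simpler proof of this theorem. Our version, Theorem~\ref{thm:main}, allows any $r_0 \geq 4\ln n$ and nonzero magnitudes as small as $4\sigma_w$, and it bounds the error by $1.9\sigma_w$.

The idea is that a coordinate of $A^\top b$ is almost exactly the corresponding coordinate of $z$ plus a Gaussian variable of variance $\sigma_w^2$. This removes three parts of the analysis in~\cite{WC}.

\begin{itemize}
\item The moments of $A^\top b$ are computed there by a case analysis of fourfold sums~\cite[Lemma~1]{WC}. We only separate one column of $A$ from the others.

\item Chernoff bounds are applied there three times~\cite[Lemmas~3 and~4]{WC}. The Gaussian tail makes a bad estimate so unlikely that a union bound suffices.

\item The zero and nonzero coordinates are classified there by two further probabilistic arguments~\cite[Lemma~4]{WC}. Our error bound is already below the threshold, which is about $2\sigma_w$, so the triangle inequality classifies them.
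\end{itemize}

We also obtain the other two theorems of~\cite{WC}. Theorem~\ref{thm:basic} contains their bound for the medians before thresholding~\cite[Theorem~2]{WC}, and Theorem~\ref{thm:support} contains their result on finding the support by voting~\cite[Theorem~6]{WC}. We do not try to optimize how large $n$ must be in Theorems~\ref{thm:basic} and~\ref{thm:main}.

\subsection{Related works}

The median estimator is a Gaussian relative of Count-Sketch~\cite{CCF}; see~\cite[Section~4.6]{WZ} for a dense Gaussian version used in streaming. The standard analysis of Count-Sketch combines a variance calculation, Chebyshev's inequality, and a Chernoff bound. The proof in~\cite{WC}, the only earlier proof of the theorem that we know, uses the same tools. At distance $2\sigma_w$, Chebyshev's inequality cannot bound the failure probability of one estimate by less than $1/4$, which is what our union bound needs.

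The proof of~\cite[Theorem~2]{WC} passes from failure probability $1/e$ for one estimate to $e^{-r_0/2}$ for the median. That step omits the number of ways to choose the failing half of the estimates. Theorem~\ref{thm:basic} shows that the stated bound is nevertheless true.

Both of our lemmas are known, and our contribution is the short route from them to the theorem. Fletcher, Rangan, and Goyal~\cite[Appendix~C]{FRG} separate one column and use a Gaussian approximation to analyze a decoder that is given $s$ and picks the $s$ largest correlations. Ndaoud and Tsybakov~\cite[Eqs.~(13) and~(14)]{NT} use the exact conditional distribution for a decoder that first solves a convex program, and they also study a median-of-means variant. Lemma~\ref{lem:round}(i) is their identity with the preliminary estimate set to zero. Amplification by medians is classical~\cite{JVV}, and its proof by counting subsets is folklore (e.g.~\cite[Lemma~5]{CL}).

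\subsection{Notations}

We follow the notation of~\cite{WC}. The signal $z$ is deterministic, $\supp(z)$ is the set of indices of its nonzero coordinates, and $s = |\supp(z)| \geq 1$. We write $\mathcal{N}^k(0,\lambda)$ and $\mathcal{N}^{k\times n}(0,\lambda)$ for the distributions of vectors and matrices with independent $\mathcal{N}(0,\lambda)$ entries, allowing $\lambda = 0$. The median of an even number of values may be any point between the two middle ones.

For $r \in [2r_0]$, the decoder receives $A^{(r)} \sim \mathcal{N}^{k\times n}(0,1/k)$ and $b^{(r)} = A^{(r)}z + w^{(r)}$, where $w^{(r)} \sim \mathcal{N}^k(0,\sigma_w^2)$. All matrices and noise vectors are independent. Each measurement is therefore a centered Gaussian variable with variance
\[
\tau^2 = \norm{z}^2/k + \sigma_w^2 > 0.
\]
In Theorems~\ref{thm:basic} and~\ref{thm:main}, $\sigma_w$ is a positive constant. The same convention is implicit in~\cite{WC}, where it is used to conclude that $\norm{z}^2/k < 0.2\sigma_w^2$ for large $n$.

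\section{Algorithms and Analysis}

The three algorithms below are those of~\cite{WC}. Each takes $O(knr_0)$ time, since it performs $r_0$ matrix-vector products and a median can be selected in linear time~\cite{BFPRT}. We analyze them with two lemmas, each proved in a few lines in the appendix.

We also use two entries of the normal table~\cite{AS}. If $g$ is a centered Gaussian variable with variance at most $\tau^2$, then
\begin{equation}
\Pr\bigl[|g| \geq 1.8\tau\bigr] < 0.08, \quad
\Pr\bigl[|g| \geq \sqrt{2}\,\tau\bigr] < 0.16.
\label{eq:tail}
\end{equation}
At variance $\tau^2$, the values are $0.0718\ldots$ and $0.1572\ldots$.

Algorithm~\ref{alg:basic} computes the medians.

\begin{algorithm}
\caption{Median estimate~\cite{WC}}
\label{alg:basic}
\begin{algorithmic}[1]
\STATE compute $v^{(r)} = (A^{(r)})^\top b^{(r)}$ for every $r \in [r_0]$
\STATE \textbf{return} the coordinatewise median $\hat{z}$ of $v^{(1)},\ldots,v^{(r_0)}$
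\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem:round} describes one batch. It comes from writing $b$ as the contribution of one column plus an independent Gaussian vector.

\begin{lemma}
\label{lem:round}
Fix a batch $(A,b)$ and $i \in [n]$. Let $a$ be the $i$-th column of $A$, and let $v = A^\top b$.
\begin{enumerate}[{\em (i)}]
\item $v_i = \norm{a}^2 z_i + \norm{a}\,g$, where $g$ is a centered Gaussian variable with variance at most $\tau^2$.
\item For any $\eps > 0$, each of $\norm{a}^2$ and $\norm{b}^2/(k\tau^2)$ lies outside $[1-\eps,1+\eps]$ with probability at most $2/(k\eps^2)$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:majority} passes from one batch to a majority of them. It is a union bound over subsets of $[r_0]$.

\begin{lemma}
\label{lem:majority}
Suppose that each of $r_0$ independent random variables lies outside an interval $I$ with probability at most $p \leq 1$. With probability at least $1-(4p)^{r_0/2}$, more than half of them lie in $I$, and hence so does their median.
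\end{lemma}

The two lemmas give the error of Algorithm~\ref{alg:basic}.

\begin{theorem}
\label{thm:basic}
Fix positive constants $c$, $M$, and $\sigma_w$. Suppose that $k \geq cs\ln n$, that $\max_i |z_i| \leq M$, and that $n$ is sufficiently large in terms of these constants. With probability at least $1-ne^{-r_0/2}$, the output of Algorithm~\ref{alg:basic} satisfies $|\hat{z}_i - z_i| < 1.9\sigma_w$ for every $i \in [n]$.
\end{theorem}
\begin{proof}
Take $\eps = 15/\sqrt{k}$, so that the probability in Lemma~\ref{lem:round}(ii) is below $0.01$. Since $k \geq c\ln n$ and $\norm{z}^2/k \leq M^2/(c\ln n)$, we have
\begin{equation}
\eps \to 0 \quad\text{and}\quad \tau \to \sigma_w \qquad \text{as } n \to \infty,
\label{eq:limit}
\end{equation}
uniformly over the allowed $z$ and $k$.

Fix $i$ and $r$. By Lemma~\ref{lem:round} and~\eqref{eq:tail}, except with probability at most $0.01+0.08 = 0.09$, we have $\bigl|\norm{a}^2-1\bigr| \leq \eps$ and $|g| < 1.8\tau$, and therefore
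\[
\bigl|v_i^{(r)} - z_i\bigr| \leq \eps M + 1.8\tau\sqrt{1+\eps}.
\]
By~\eqref{eq:limit}, the right side is below $1.9\sigma_w$ for large $n$. Lemma~\ref{lem:majority} now gives $\Pr\bigl[|\hat{z}_i - z_i| \geq 1.9\sigma_w\bigr] \leq 0.36^{r_0/2} < e^{-r_0/2}$. Summing over $i$ finishes the proof.
\end{proof}

Algorithm~\ref{alg:main} uses the remaining $r_0$ batches to choose a threshold.\footnote{The pseudocode in~\cite{WC} compares $\hat{z}_i$ with the threshold, which would erase every negative coordinate. The proof in the appendix of~\cite{WC} works with $|\hat{z}_i|$, and we follow it. For nonnegative signals, our proof applies to either test.}

\begin{algorithm}
\caption{Median estimate with a threshold~\cite{WC}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE let $\hat{z}$ be the output of Algorithm~\ref{alg:basic}
\STATE let $\sigma^2$ be the median of $\norm{b^{(r)}}^2$ over $r_0 < r \leq 2r_0$
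\STATE replace $\hat{z}_i$ by $0$ whenever $|\hat{z}_i| < 2\sigma/\sqrt{k}$
\STATE \textbf{return} $\hat{z}$
\end{algorithmic}
\end{algorithm}

The main theorem of~\cite{WC} follows from the next result by taking $r_0 = \lceil 1080\ln n\rceil$, for which the running time is $O(kn\log n)$.

\begin{theorem}
\label{thm:main}
In addition to the hypotheses of Theorem~\ref{thm:basic}, suppose that $r_0 \geq 4\ln n$ and $|z_i| \geq 4\sigma_w$ for every $i \in \supp(z)$. With probability at least $1-2/n$, the output of Algorithm~\ref{alg:main} satisfies $|\hat{z}_i - z_i| < 1.9\sigma_w$ for every $i \in \supp(z)$ and $\hat{z}_i = 0$ for every $i \notin \supp(z)$.
\end{theorem}
\begin{proof}
Keep $\eps = 15/\sqrt{k}$. By Lemmas~\ref{lem:round}(ii) and~\ref{lem:majority}, $\sigma^2/(k\tau^2) \in [1-\eps,1+\eps]$ except with probability at most $0.04^{r_0/2} < e^{-r_0/2}$. On this event, for large $n$, \eqref{eq:limit} gives
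\[
1.9\sigma_w \leq 2\sigma/\sqrt{k} \leq 2.1\sigma_w.
\]
Suppose that the conclusion of Theorem~\ref{thm:basic} also holds. A median outside the support has magnitude below $1.9\sigma_w$, so it is erased. A median in the support has magnitude above $4\sigma_w - 1.9\sigma_w = 2.1\sigma_w$, so it is kept, with error below $1.9\sigma_w$. The total failure probability is at most $(n+1)e^{-r_0/2} \leq (n+1)/n^2 \leq 2/n$.
\end{proof}

This completes the proof of the main theorem. The same lemmas also handle Algorithm~\ref{alg:support}, which finds the support by a vote. Here $n$ need not be large, and $\sigma_w$ may be zero or depend on $n$.

\begin{algorithm}
\caption{Support by voting~\cite{WC}}
\label{alg:support}
\begin{algorithmic}[1]
\STATE compute $v^{(1)},\ldots,v^{(r_0)}$ and $\sigma$ as in Algorithms~\ref{alg:basic} and~\ref{alg:main}
\STATE \textbf{return} the set of $i \in [n]$ such that $|v_i^{(r)}| \geq 2\sigma/\sqrt{k}$ for at least $\lceil r_0/2\rceil$ indices $r \in [r_0]$
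\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:support}
Let $m = \min_{i \in \supp(z)} |z_i|$ and $\Delta = \max_i |z_i|/m$. If $m \geq 15\sigma_w$, $k \geq 225s\Delta^2$, and $r_0 \geq 100\ln n$, then Algorithm~\ref{alg:support} returns $\supp(z)$ with probability at least $1-2/n$.
\end{theorem}
\begin{proof}
Let $T = \sqrt{8/3}\,\tau$. The hypotheses give $\tau^2 \leq s\Delta^2m^2/k + \sigma_w^2 \leq 2m^2/225$, so $m > 10\tau > 5T$. Take $\eps = 1/3$. As $k \geq 225$, the probability in Lemma~\ref{lem:round}(ii) is at most $0.08$.

Fix $i$ and $r$. By Lemma~\ref{lem:round} and~\eqref{eq:tail}, except with probability at most $0.08+0.16 = 0.24$, we have $\norm{a}^2 \in [2/3,4/3]$ and $|g| < \sqrt{2}\,\tau$. In this case $\norm{a}\,|g| < T$, and so
\begin{align*}
\bigl|v_i^{(r)}\bigr| &< T && \text{if } i \notin \supp(z),\\
\bigl|v_i^{(r)}\bigr| &> 2m/3 - T > 2T && \text{if } i \in \supp(z).
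\end{align*}
Apply Lemma~\ref{lem:majority} with $p = 0.24$ to the values $|v_i^{(r)}|$ for each $i$, and once more to the values $\norm{b^{(r)}}^2/(k\tau^2)$ with $r > r_0$. The total failure probability is at most $(n+1)\,0.96^{r_0/2} \leq (n+1)e^{-r_0/50} \leq 2/n$.

If no application fails, then every $i$ satisfies its displayed inequality for more than half of the $r \in [r_0]$. Moreover, $\sigma^2/(k\tau^2) \in [2/3,4/3]$, that is, $2\sigma/\sqrt{k} \in [T,\sqrt{2}\,T]$. Hence every vote has the correct outcome.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CRT}
E.~J. Cand\`es, J.~Romberg, and T.~Tao, ``Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~2, pp.~489--509, 2006.

\bibitem{Don}
D.~L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, pp.~1289--1306, 2006.

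\bibitem{WC}
M.~T. Wong and S.-W. Cheng, ``Sparse signal recovery from random measurements,'' arXiv:2601.10569, 2026.

\bibitem{CCF}
M.~Charikar, K.~Chen, and M.~Farach-Colton, ``Finding frequent items in data streams,'' in \emph{Proc. ICALP}, 2002, pp.~693--703.

\bibitem{WZ}
D.~P. Woodruff and S.~Zhou, ``Fast perfect $L_2$ sampling,'' arXiv:2610.38860, 2026.

\bibitem{FRG}
A.~K. Fletcher, S.~Rangan, and V.~K. Goyal, ``Necessary and sufficient conditions on sparsity pattern recovery,'' arXiv:0804.1839, 2008.

\bibitem{NT}
M.~Ndaoud and A.~B. Tsybakov, ``Optimal variable selection and adaptive noisy compressed sensing,'' arXiv:1809.03145, 2018.

\bibitem{JVV}
M.~R. Jerrum, L.~G. Valiant, and V.~V. Vazirani, ``Random generation of combinatorial structures from a uniform distribution,'' \emph{Theoret. Comput. Sci.}, vol.~43, pp.~169--188, 1986.

\bibitem{CL}
M.~Cheraghchi and J.~Lyu, ``A nonadaptive sparse Fourier transform in every dimension,'' arXiv:2611.25334, 2026.

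\bibitem{BFPRT}
M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan, ``Time bounds for selection,'' \emph{J. Comput. Syst. Sci.}, vol.~7, no.~4, pp.~448--461, 1973.

\bibitem{AS}
M.~Abramowitz and I.~A. Stegun, Eds., \emph{Handbook of Mathematical Functions}. National Bureau of Standards, 1964, Chapters~7 and~26.

\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
For (i), let $u = b - z_i a$. This vector is a linear combination of the noise and the other columns of $A$. So it is independent of $a$ and has distribution $\mathcal{N}^k(0,\tau^2 - z_i^2/k)$. Almost surely $a \neq 0$, and we set $g = (a/\norm{a})^\top u$. Given $a$, this is the inner product of $u$ with a fixed unit vector. Thus $g \sim \mathcal{N}(0,\tau^2 - z_i^2/k)$ conditionally on $a$, and hence also unconditionally. Finally, $v_i = a^\top(z_i a + u) = \norm{a}^2 z_i + \norm{a}\,g$.

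For (ii), both $\sqrt{k}\,a$ and $b/\tau$ have distribution $\mathcal{N}^k(0,1)$. So each of the two quantities is distributed as $\chi_k^2/k$, which has mean $1$ and variance $2/k$. Chebyshev's inequality gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:majority}}

\begin{proof}
A given set of $\lceil r_0/2\rceil$ of the variables lies entirely outside $I$ with probability at most $p^{r_0/2}$, and there are at most $2^{r_0}$ such sets. So except with probability at most $(4p)^{r_0/2}$, more than half of the variables lie in $I$. In that case fewer than half lie on either side of $I$, so $I$ contains the middle value or both middle values.
\end{proof}

\end{document}
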